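# Fourier Neural Operators on General Domains Match Laplacian-Based Ones for Reaction-Diffusion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators built from Laplacian eigenfunctions are motivated by the fact that Fourier modes encode neither the domain nor the boundary condition. We prove that a standard Fourier neural operator can compute this information from the indicator function of the domain at polylogarithmic cost. On all Lipschitz domains, with Dirichlet or Neumann conditions, a network with domain-independent weights attains, up to logarithms, the depth, neuron count and spectral rank proved by Furuya, Ozawa and Wang for the Laplacian architecture. For polynomial reactions it needs only polylogarithmically many neurons, and we show that no basis improves its product of neuron count and rank by more than logarithms. For Dirichlet conditions the error estimate holds on every open set. In particular, one network with polylogarithmically many neurons handles every binary image of a given resolution, whatever its topology.

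## 1. Introduction

Reaction-diffusion systems model chemical patterns, population fronts and excitable media. Their solutions depend on the shape of the region they occupy, so a surrogate model for repeated simulation has to account for geometry as well as for initial data.

Neural operators do this in two ways. The Fourier neural operator (FNO) [23] places the domain in a box and uses the Fourier modes of the box. Laplacian-based operators [6, 12, 17] use the eigenfunctions of the domain. The first approach allows the fast Fourier transform and uses the same basis for every domain. The second builds in the boundary condition, but requires a new eigenbasis for each domain.

Generic operators need exponentially large networks [22], so useful bounds must exploit the equation. Furuya, Ozawa and Wang [12] did this for $m$-component systems with Lipschitz reactions on a $C^{2+\alpha}$ domain in $\mathbb R^n$. Their Laplacian-based operator approximates short-time trajectories to accuracy $\epsilon$ with depth $L$, neuron count $H$ and rank $N$ satisfying
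$$
L\lesssim \log^2\epsilon^{-1},\qquad H\lesssim \epsilon^{-(n+m+1)}\log^2\epsilon^{-1},\qquad N\lesssim\epsilon^{-n}. \tag{1.1}
$$
They compare the two bases numerically, with results that depend on the experiment. This leaves open the question behind the architecture: is a basis adapted to the domain needed for such bounds? We show that it is not.

### 1.1. Related work

Quantitative results for FNOs have mainly been obtained on the torus, by emulating spectral schemes [5, 20]. On a fixed Lipschitz domain, [20] proves universality by extension, without a rate. The Picard constructions of [12, 13, 29] use the eigenbasis of the domain or assume an expansion of its Green function. The logarithmic cost of polynomial nonlinearities appears in [5, 29]. Schaeffer [29] also proves parameter lower bounds over classes of equations, whereas our lower bound concerns one fixed equation. It involves the product $HN$ because a single mode is already universal when the width is unrestricted [21].

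Masks and distance functions are common inputs for FNOs on varying domains [24, 26, 32]. The masked convolution in our first step is closely related to the layer of [24]. The theory in [32] covers continuity with respect to the domain and encoding errors. Harbrecht and Schwab [18] prove expression rates that are uniform over parametrized families of diffeomorphic shapes. We know of no earlier polylogarithmic bound that is uniform over domains of varying topology.

Our main tool is an additive multilevel formula in the tradition of Bramble, Pasciak and Xu [2]. Multilevel methods for unresolved boundaries were developed in [16, 19], and adaptive multigrid [3] builds coarse spaces from vectors that it computes itself. Our weights are versions of the landscape function of Filoche and Mayboroda [11], and (4.5) below is the associated inequality from [1]. What we add is a two-sided estimate, with absolute constants on every set, that uses only these weights and Fourier projections. The Neumann version follows the fictitious space method [25].

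We also borrow nonlocal approximation of diffusion [4, 7], domain perturbation arguments [9, 28], approximation of exponentials by polynomials in a resolvent [10], and geometric time meshes [30].

### 1.2. Contributions

- **The Laplacian bounds without the Laplacian basis.** One FNO, given only the mask of the domain, attains (1.1) up to logarithms on all Lipschitz domains, for either boundary condition.

- **Arbitrary geometry for Dirichlet conditions.** On every open set, the error is controlled by the resolution and by the sensitivity of the equation to a thickening of the domain. For polynomial reactions on porous, fractal or pixelated domains, the neuron count is polylogarithmic in both the accuracy and the feature size.

- **A lower bound for every basis.** Any choice of basis, depth and activation requires $HN\gtrsim\epsilon^{-n}$. For polynomial reactions our FNO is therefore optimal up to logarithms. The same argument shows that the rank in (1.1) is sharp for the architecture of [12].

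## 2. The reaction-diffusion system on a general domain

Let $\Omega\subset(1/4,3/4)^n$ be nonempty and open. We regard it as a subset of $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and write $\chi$ for its indicator function. Functions on $\Omega$ are extended by zero. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the corresponding operator norm. We consider
$$
u_t-D\Delta_\Omega u+Ju=F(x,t,u)\quad(0<t\le T),\qquad u(0)=u_0, \tag{2.1}
$$
where $D=\operatorname{diag}(d_1,\dots,d_m)>0$ and $J=\operatorname{diag}(\gamma_1,\dots,\gamma_m)\ge0$. There are two cases.

- **(D)** $\Omega$ is arbitrary and $\Delta_\Omega$ is the Dirichlet Laplacian, with form domain $H_0^1(\Omega)$.
- **(N)** $\Omega$ is a Lipschitz domain and $\Delta_\Omega$ is the Neumann Laplacian, with form domain $H^1(\Omega)$.

The semigroup $P(t)=\operatorname{diag}(e^{t(d_i\Delta_\Omega-\gamma_i)})$ is contractive on $L^2$ and $L^\infty$. Let $\mathcal C_U$ denote componentwise clipping to $[-U,U]$. As in [12], we work with a clipped reaction term.

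- **(F1)** $F(x,t,z)=F(x,t,\mathcal C_Uz)$ is bounded by $M_F$ and is $L_F$-Lipschitz on $[0,1]^n\times[0,T]\times\mathbb R^m$.

We always assume (F1). For $u_0$ in $\mathcal X_\Omega=\{\|u_0\|_\infty\le U_0\}$, Picard iteration gives a unique mild solution
$$
u(t)=P(t)u_0+\int_0^tP(t-s)\,\chi F(\cdot,s,u(s))\,ds,
$$
and it is bounded by $U_1=U_0+M_FT$. We write $\Gamma^+_\Omega(u_0)=u$ and $Y=L^2(0,T;L^2(\Omega,\mathbb R^m))$. Our strongest bounds hold under an additional assumption.

- **(F2)** $F(x,t,z)=F_0(\mathcal C_Uz)$ for a polynomial map $F_0$.

Under (F2), we restrict $\mathcal X_\Omega$ to the data whose solutions stay in $[-U,U]^m$. This is no restriction if $U_1\le U$, which corresponds to the short-time setting of [12].

### 2.1. Sensitivity to the domain

Let $\mathcal E$ be a closed nonnegative quadratic form on a subspace of $L^2(\mathbb T^n)$. Its normalized resolvent $R_\lambda f$ is the minimizer of $\|u-f\|^2+\lambda^{-1}\mathcal E(u)$. It satisfies $0\le R_\lambda\le I$, and the minimum equals $\langle (I-R_\lambda)f,f\rangle$. For $-\Delta_\Omega$ this operator is $R^\Omega_\lambda=\lambda(\lambda-\Delta_\Omega)^{-1}\chi$. Put $|u|_{\mathcal E}=\|u\|+\mathcal E(u)^{1/2}$.

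**Lemma 1.** *Suppose that for each $u\in\operatorname{dom}\mathcal E$ there is $v\in\operatorname{dom}\mathcal E'$ with*
$$
\|v-u\|\le\eta|u|_{\mathcal E},\qquad \mathcal E'(v)^{1/2}\le\mathcal E(u)^{1/2}+\eta|u|_{\mathcal E}.
$$
*Then $R_\lambda\le R'_\lambda+6\eta\sqrt\lambda\,I$ for all $\lambda\ge1$.*

*Proof.* Let $\|f\|=1$, and let $\mu,\mu'\in[0,1]$ be the two minima. The function $u=R_\lambda f$ satisfies $|u|_{\mathcal E}\le2\sqrt\lambda$. Using the corresponding $v$ as a competitor gives $\sqrt{\mu'}\le\sqrt\mu+2\sqrt2\,\eta\sqrt\lambda$. Hence $\mu'-\mu\le6\eta\sqrt\lambda$. ∎

Set $\Omega^r=\{\operatorname{dist}(x,\Omega)<r\}$ and $\Omega_r=\{\operatorname{dist}(x,\Omega^c)>r\}$. In case (D), define
$$
\eta_\Omega(r)=\sup_{\lambda\ge1}\lambda^{-1/2}\big\|R_\lambda^{\Omega^r}-R_\lambda^\Omega\big\|\le1 .
$$

A Lipschitz domain has a smooth vector field $X$ that points inward and is uniformly transversal to the boundary [15, Lemma 1.5.1.9]. Multiply $X$ by a large constant. Then, for $0<r\le r_1$, the map $\Phi_r=\mathrm{id}+rX$ is a diffeomorphism and
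$$
\Phi_r(\Omega^r)\subset\Omega_r. \tag{2.2}
$$
Composition with $\Phi_r^{\pm1}$ changes $L^2$ norms and Dirichlet integrals by a factor $1+O(r)$. Integration along $s\mapsto\Phi_s$ gives
$$
\|v\circ\Phi_r-v\|_{L^2(O)}\le C_\Omega r\|\nabla v\|_{L^2(O)},\qquad v\in H^1(O),\quad O=\Omega\text{ or }\mathbb T^n. \tag{2.3}
$$
Here and below, $r_1$ and $C_\Omega$ depend on $\Omega$ only through its Lipschitz character.

Let $\theta,r_0\in(0,1]$. We say that $\Omega$ has a *$(\theta,r_0)$-thick complement* if every ball $B(y,s)$ with $y\notin\Omega$ and $s\le r_0$ contains a ball of radius $\theta s$ disjoint from $\Omega$. This is the exterior corkscrew condition.

**Proposition 2.** *Consider case (D).*

1. *If $\Omega$ is Lipschitz, then $\eta_\Omega(r)\le C_\Omega r$.*
2. *If $\Omega$ has a $(\theta,r_0)$-thick complement, then $\eta_\Omega(r)\le Cr_0^{-1}(r/r_0)^\beta$, where $C,\beta>0$ depend only on $n$ and $\theta$.*

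*Proof.* We always have $R_\lambda^\Omega\le R_\lambda^{\Omega^r}$. For part 1, we may assume $r\le r_1$. Apply Lemma 1 with $v=u\circ\Phi_r^{-1}\in H^1_0(\Omega)$ for $u\in H_0^1(\Omega^r)$.

For part 2, put $r_*=\theta r_0/2$. We may assume $r\le r_*/4$. Let $\delta=\operatorname{dist}(\cdot,\Omega^c)$ and $\varrho=\min(\delta+r,r_*)$. If $\varrho(x)<r_*$, then $B(x,3\varrho(x)/\theta)$ contains a ball of radius $2\varrho(x)$ disjoint from $\Omega$. The concentric ball of radius $\varrho(x)$ is disjoint from $\Omega^r$.

For $u\in H^1_0(\Omega^r)$, the potential estimate [14, Lemma 7.16] now bounds $|u(x)|/\varrho(x)$ by a constant times the maximal function of $|\nabla u|$. The maximal theorem gives
$$
\|u/\varrho\|^2\le C_0\|\nabla u\|^2+r_*^{-2}\|u\|^2. \tag{2.4}
$$

Choose $0<\beta\le1/2$ with $C_0\beta^2\le1/2$, and set $w=(r_*/\varrho)^\beta$. Let $u=R_1^{\Omega^r}f$ with $\|f\|=1$. By (2.4), $\|wu\|\le\|w^2u\|\le C$. Testing the equation with $w^2u$ gives
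$$
\|\nabla(wu)\|^2=\int(f-u)w^2u+\int u^2|\nabla w|^2\le C+\beta^2\|wu/\varrho\|^2 .
$$
Applying (2.4) to $wu$, we obtain $\|w\nabla u\|+\|wu/\varrho\|\le C/r_0$.

Let $\zeta=\min(1,(\delta/r-1)_+)$. Then $\zeta u\in H_0^1(\Omega)$, and $\varrho\le3r$ wherever $\zeta\neq1$. Hence
$$
\|u-\zeta u\|_{H^1}\le a:=Cr_0^{-1}(r/r_0)^\beta .
$$
The function $R_1^\Omega f$ is the $H^1$-orthogonal projection of $u$ onto $H_0^1(\Omega)$. Therefore $0\le R_1^{\Omega^r}-R_1^\Omega\le a^2I$. The identity $R_\lambda=\lambda R_1(I+(\lambda-1)R_1)^{-1}$ then gives
$$
\|R_\lambda^{\Omega^r}-R_\lambda^\Omega\|\le\min(1,\lambda a^2)\le a\sqrt\lambda. \qquad ∎
$$

## 3. Neural operators and quantitative approximation theorems

### 3.1. Neural operator architecture

**Definition 3 (FNO with a mask).** The output $\Gamma(u_0,\chi)(x,t)$ is computed as follows.

1. **(Input layer)** $V^{(1)}(x)=(u_0(x),\chi(x),x)$ for $x\in[0,1)^n$.

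2. **(Hidden layers)** For $1\le k<L$,
$$
V^{(k+1)}=\sigma\big(W^{(k)}V^{(k)}+K^{(k)}V^{(k)}+b^{(k)}\big),\qquad
K^{(k)}V=\sum_{\xi}C^{(k)}_\xi\,\widehat V(\xi)e^{2\pi i\xi\cdot x}.
$$
Here $\sigma$ is the ReLU, $W^{(k)}$ and $b^{(k)}$ are constant, and $C^{(k)}_{-\xi}=\overline{C^{(k)}_\xi}$. The sum runs over the $N$ points of $\mathbb Z^n$ in a ball centred at the origin. The query time $t$ is appended as a channel after the last layer with $K^{(k)}\ne0$.

3. **(Output layer)** $\Gamma(u_0,\chi)=W^{(L)}V^{(L)}+b^{(L)}$.

As in [12], $L$ is the depth, $N$ is the rank, and $H$ is the total number of channels in all layers. Unlike the architecture of [12], this one has no integrals in time.

### 3.2. Main results

Constants may depend on $n,m,D,J,F,U,U_0,T$. The exponent $p$ depends only on $n$ and $m$.

**Theorem 4.** *Fix the boundary condition, and let $h=2^{-\ell}$ with an integer $\ell\ge2$. There is an FNO $\Gamma$, independent of $\Omega$, with*
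$$
L\le C\ell^p,\qquad N\le Ch^{-n}\ell^p,\qquad
H\le\begin{cases}Ch^{-(n+m+1)}\ell^p&\text{under (F1)},\\ C\ell^p&\text{under (F2)},\end{cases}
$$
*such that*
$$
\sup_{u_0\in\mathcal X_\Omega}\|\Gamma(u_0,\chi)-\Gamma_\Omega^+(u_0)\|_Y\le
\begin{cases}
C\ell^{1/2}\big(h+\eta_\Omega(3\sqrt n\,h)\big)&\text{in case (D), for every open }\Omega,\\
C_\Omega\,\ell^{3/2}h&\text{in case (N), for every Lipschitz }\Omega.
\end{cases}
$$
*The constant $C$ does not depend on $\Omega$. The same statement holds for the one-step map $u_0\mapsto u(T)$, with the error measured in $L^2(\Omega)$.*

Some term like $\eta_\Omega$ is unavoidable, since a disk and a slit disk have the same mask almost everywhere. Proposition 2 gives the following consequences.

**Corollary 5.** *Let $0<\epsilon<1/2$.*

1. *For either boundary condition, one FNO has error at most $\epsilon$ on all domains with a given bound on the Lipschitz character, and satisfies*
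$$
L\le C\log^p\epsilon^{-1},\qquad H\le C\epsilon^{-(n+m+1)}\log^p\epsilon^{-1},\qquad N\le C\epsilon^{-n}\log^p\epsilon^{-1}.
$$
*Under (F2), one may take $H\le C\log^p\epsilon^{-1}$.*

2. *In case (D) under (F2), one FNO has error at most $\epsilon$ on all open sets with a $(\theta,r_0)$-thick complement, and satisfies*
$$
L+H\le C_\theta\log^p\frac1{r_0\epsilon},\qquad N\le(r_0\epsilon)^{-C_\theta}.
$$

*Proof.* For part 1, take $h$ of order $\epsilon\log^{-3/2}\epsilon^{-1}$ with a small constant. For part 2, take $\ell$ to be a large multiple of $\log(1/(r_0\epsilon))$. ∎

**Theorem 6.** *Fix $\Omega$ as in (D) or (N), and assume (F1). In Definition 3, allow any locally bounded Borel activation and any nonlocal operators*
$$
K^{(k)}V(x)=\sum_{j\le N}C_j^{(k)}(x)\int V\phi^{(k)}_j ,
$$
*where $N\ge1$, the matrices $C^{(k)}_j$ are bounded, and the functions $\phi_j^{(k)}$ are real and integrable. All of these may depend on $\Omega$. If the error in $Y$ is at most $\epsilon$ for all $\|u_0\|_\infty\le U_0$, then*
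$$
HN\ge c\,\epsilon^{-n},
$$
*where $c>0$ depends only on $\Omega$, the equation, $T$ and $U_0$. For the architecture of [12], one has $N\ge c\,\epsilon^{-n}$.*

Thus, for polynomial reactions with $U_1\le U$ on a Lipschitz domain, the least possible value of $HN$ over all bases is $\epsilon^{-n}$ up to logarithms, and the Fourier basis attains it.

## 4. Proof of Theorem 4

We first replace $-\Delta_\Omega$ by a masked convolution $A$. Explicit time stepping with $A$ would require depth of order $h^{-2}$. Instead, the network computes the resolvents of $A$ from fine to coarse scales, and each scale supplies one weight function for the next.

The construction never depends on $\Omega$. In case (N), the constants in the error estimates may. We will clip the final output to $[-U_1,U_1]^m$, so the error bounds are trivial for bounded $\ell$. We may therefore assume that $\ell$ is large, with a threshold that depends on $\Omega$ only in case (N). Set
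$$
\eta=h+\eta_\Omega(3\sqrt n\,h)\ \text{ in case (D)},\qquad \eta=\ell h\ \text{ in case (N)}.
$$

### Step 1. A masked convolution replaces the Laplacian

Let $G=e^{h^2\Delta}$ on $\mathbb T^n$. Thus $Gf(x)=\mathbb Ef(x+Z)$, where $Z$ is a centred Gaussian vector with covariance $2h^2I$. Define
$$
A_0=h^{-2}(I-G),\qquad [f,g](x)=\frac1{2h^2}\,\mathbb E\big[(f(x+Z)-f(x))(g(x+Z)-g(x))\big].
$$
Then $0\le A_0\le h^{-2}$ and $A_0\le-\Delta$. Moreover,
$$
A_0(fg)=fA_0g+gA_0f-2[f,g],\qquad \mathcal E_0(f):=\langle A_0f,f\rangle=\int[f,f]. \tag{4.1}
$$
On $L^2(\Omega)$, set
$$
Au=h^{-2}\chi(u-Gu)\ \text{ in case (D)},\qquad Au=h^{-2}\chi(u\,G\chi-Gu)\ \text{ in case (N)}.
$$
Let $\mathcal E_h$ be the form of $A$. In case (D), it is the restriction of $\mathcal E_0$. In case (N),
$$
\mathcal E_h(u)=\int_\Omega e_u,\qquad e_u(x)=\frac1{2h^2}\,\mathbb E\big[\chi(x+Z)|u(x+Z)-u(x)|^2\big].
$$
In both cases $0\le A\le h^{-2}$. Write $R_\lambda^h=\lambda(A+\lambda)^{-1}\chi$.

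**Lemma 7.** *For $\lambda\ge1$, we have $\|R^h_\lambda-R_\lambda^\Omega\|\le C\eta\sqrt\lambda$.*

*Proof. Case (D).* Since $A_0\le-\Delta$, we have $R_\lambda^\Omega\le R_\lambda^h$. Conversely, given $u\in L^2(\Omega)$, let $v(x)$ be its average over $x+[-2h,2h]^n$. Then $v\in H^1_0(\Omega^{3\sqrt nh})$.

In the variable $\zeta=2\pi h\xi$, this averaging has symbol $s(\zeta)=\prod_i\sin(2\zeta_i)/(2\zeta_i)$. The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ gives
$$
|\zeta|^2s(\zeta)^2\le\frac{|\zeta|^2}{1+|\zeta|^2}\le1-e^{-|\zeta|^2}.
$$
Also $|1-s(\zeta)|^2\le C(1-e^{-|\zeta|^2})$. Hence $\|\nabla v\|^2\le\mathcal E_h(u)$ and $\|v-u\|^2\le Ch^2\mathcal E_h(u)$. Lemma 1 gives $R_\lambda^h\le R_\lambda^{\Omega^{3\sqrt nh}}+Ch\sqrt\lambda\,I$, which proves the claim.

*Case (N).* Put $r=\ell h$. Since $\mathbb P(|Z|\ge r)\le Ch^4$, jumps of length at least $r$ contribute at most $Ch^2\|u\|^2$ to either nonlocal energy. We verify the hypothesis of Lemma 1 in both directions.

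Given $u\in H^1(\Omega)$, let $v=u\circ\Phi_r\in H^1(\Omega^r)$. Integrating along the short jumps and using $\mathbb E|Z\cdot a|^2=2h^2|a|^2$, we get
$$
\mathcal E_h(\chi v)\le\int_{\Omega^r}|\nabla v|^2+Ch^2\|u\|^2\le(1+Cr)\int_\Omega|\nabla u|^2+Ch^2\|u\|^2 .
$$
The required bound on $\|\chi v-u\|$ is (2.3).

Conversely, given $u\in L^2(\Omega)$, let $v=(Gu)\circ\Phi_r$ on $\Omega$. We have $\nabla Gu=(2h^2)^{-1}\mathbb E[Z(u(\cdot+Z)-u)]$. By Cauchy–Schwarz,
$$
|\nabla Gu|^2\le[u,u],\qquad |Gu-u|^2\le2h^2[u,u].
$$
Furthermore, $\int_{\Omega_r}[u,u]\le\mathcal E_h(u)+Ch^2\|u\|^2$.

To compare $u\circ\Phi_r$ with $u$, put $x_i=\Phi_{ih}(x)$ for $x\in\Omega$ and $0\le i\le\ell$. By (2.2), the ball $B(x_{i+1},h)$ lies in $\Omega$. It also lies within distance $Ch$ of $x_i$, and the density of $Z$ is at least $ch^{-n}$ at such distances. Comparing $u(x_i)$ and $u(x_{i+1})$ with the values of $u$ on this ball gives
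$$
|u(x_{i+1})-u(x_i)|^2\le Ch^2\big(e_u(x_i)+e_u(x_{i+1})\big).
$$
Integrating in $x$ and using the triangle inequality, we find $\|u\circ\Phi_r-u\|_{L^2(\Omega)}\le Cr\,\mathcal E_h(u)^{1/2}$. Since $\Phi_r(\Omega)\subset\Omega_r$, these estimates yield
$$
\|v\|\le C\|u\|,\qquad \|v-u\|\le Cr|u|_{\mathcal E_h},\qquad \|\nabla v\|_{L^2(\Omega)}\le\mathcal E_h(u)^{1/2}+Cr|u|_{\mathcal E_h}. \tag{4.2}
$$
Lemma 1 completes the proof. ∎

### Step 2. A multilevel formula with landscape weights

For $j\ge0$, define
$$
\Pi_j=\mathbf 1_{[0,4^j]}(A_0),\qquad \psi_j=R^h_{4^j}\chi .
$$
If $j<\ell$, then $\Pi_j$ is a Fourier projection onto modes with $|\xi|\le1/h$. If $j\ge\ell$, then $\Pi_j=I$. In case (N), $A\chi=0$ and so $\psi_j=\chi$. For $0\le i\le\ell$, define operators on $L^2(\Omega)$ by
$$
B_i=A+4^i,\qquad M_i=\sum_{j=i}^{\ell-1}4^{-j}\,\psi_j\Pi_j\psi_j+4^{-\ell}I, \tag{4.3}
$$
where $\psi_j$ acts by multiplication.

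**Proposition 8.** *There are absolute constants $c_*,C_*>0$ such that, in case (D),*
$$
c_*B_i^{-1}\le M_i\le C_*B_i^{-1}
$$
*for every $\Omega$, $h$ and $i$. In case (N), the same holds with $c_*$ replaced by $(C_\Omega\ell^2)^{-1}$.*

*Proof in case (D).* We first prove two estimates at a fixed scale. Let $\lambda=4^j$, $\psi=\psi_j$ and $q=q_j=\chi-\psi_j$.

The Neumann series of $(A+\lambda)^{-1}$ in powers of $\chi G\chi$ has positive coefficients. Also $q=(A+\lambda)^{-1}A\chi$ and $A\chi\ge0$. Hence, on $\Omega$,
$$
\frac{\lambda}{\lambda+h^{-2}}\le\psi\le1,\qquad A\psi=\lambda q. \tag{4.4}
$$
For $u\in L^2(\Omega)$, integrate the inequality
$$
2u(x)u(y)\le u(x)^2\frac{\psi(y)}{\psi(x)}+u(y)^2\frac{\psi(x)}{\psi(y)}
$$
over $\Omega\times\Omega$ against the kernel of $G$. This gives the first estimate,
$$
\mathcal E_h(u)\ge\int_\Omega u^2\,\frac{A\psi}{\psi}\ge\lambda\|qu\|^2. \tag{4.5}
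$$

Next let $w\in\operatorname{ran}\Pi_j$. By (4.1), $\|A_0(w^2)\|_{L^1}\le4\lambda\|w\|^2$. By (4.4), $\psi A_0\psi\le\lambda$ on the whole torus. Therefore
$$
\int[\psi,\psi]\,w^2=\int(\psi A_0\psi)w^2-\frac12\int\psi^2A_0(w^2)\le4\lambda\|w\|^2 .
$$
For $g\in\operatorname{ran}\Pi_j$, apply this to $w=g(\cdot+Z)-g$ and take expectations. We obtain
$$
\|[\psi,g]\|^2\le\int[\psi,\psi]\,[g,g]\le4\lambda\,\mathcal E_0(g).
$$
Since $\|A_0g\|^2\le\lambda\mathcal E_0(g)$, the product rule gives the second estimate,
$$
\|A(\psi g)\|\le\lambda\|qg\|+5\sqrt{\lambda\,\mathcal E_0(g)}\le6\lambda\|g\|. \tag{4.6}
$$

Now write $B=B_i$ and $\|v\|_B^2=\langle Bv,v\rangle$. Suppose that $\|v_j\|\le2^{-j}a_j$ and $\|Bv_j\|\le2^ja_j$. Then $|\langle Bv_j,v_k\rangle|\le2^{-|j-k|}a_ja_k$, and hence
$$
\Big\|\sum_jv_j\Big\|_B^2\le3\sum_ja_j^2. \tag{4.7}
$$
For a square-summable sequence $g=(g_j)_{j\ge i}$ in $L^2(\mathbb T^n)$, set
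$$
Sg=\sum_{j\ge i}2^{-j}\psi_j\Pi_jg_j .
$$
Then $SS^*=\sum_{j\ge i}4^{-j}\psi_j\Pi_j\psi_j$. For $j\ge\ell$ we have $\Pi_j=I$ and $1/2\le\psi_j\le1$ on $\Omega$. It follows that $\frac13M_i\le SS^*\le\frac43M_i$, so it suffices to compare $SS^*$ with $B^{-1}$.

*Upper bound.* By (4.6), we can apply (4.7) to the terms of $Sg$ with $a_j=7\|g_j\|$. Thus $\|Sg\|_B^2\le147\|g\|^2$, and duality gives $SS^*\le147B^{-1}$.

*Lower bound.* The spaces $\psi_j\operatorname{ran}\Pi_j$ are not nested, so the usual telescoping argument is unavailable. We average over a fixed number of scales instead.

Let $s=1200$ and $u\in L^2(\Omega)$. For $j\ge i$, put
$$
y_j=\mathbf 1_{[4^{j-s},4^j)}(B)u,\qquad a_j=\|y_j\|_B .
$$
Each point of the spectrum of $B$ lies in exactly $s$ of these intervals. Hence
$$
\sum_jy_j=su,\qquad \sum_ja_j^2=s\|u\|_B^2.
$$
By (4.5) and the definition of $\Pi_j$, both $\|q_jy_j\|$ and $\|(I-\Pi_j)y_j\|$ are at most $2^{-j}a_j$. Consider the residuals
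$$
w_j=y_j-\psi_j\Pi_jy_j=q_jy_j+\psi_j(I-\Pi_j)y_j .
$$
Both $\|w_j\|$ and $\|q_j\Pi_jy_j\|$ are at most $2\cdot2^{-j}a_j$. Using the first inequality of (4.6), we get
$$
\|Bw_j\|\le\|Ay_j\|+\|A(\psi_j\Pi_jy_j)\|+4^i\|w_j\|\le(1+7+2)\,2^ja_j .
$$
Choose $g_j=2^jy_j/s$. Then $\|g\|\le2^s\|u\|_B$, and (4.7) gives
$$
\|u-Sg\|_B^2=\frac1{s^2}\Big\|\sum_jw_j\Big\|_B^2\le\frac{300}{s}\|u\|_B^2=\frac14\|u\|_B^2 .
$$
Apply this to $u=B^{-1}f$. We find
$$
\|u\|_B^2=\langle f,u-Sg\rangle+\langle S^*f,g\rangle\le\tfrac12\|u\|_B^2+2^s\|S^*f\|\,\|u\|_B .
$$
Therefore $B^{-1}\le4^{s+1}SS^*$.

*Proof in case (N).* Let $\lambda=4^i$. Summing the geometric series in the symbol of (4.3) shows that $M_i$ is equivalent to $\chi(A_0+\lambda)^{-1}\chi$, with absolute constants. For $f\in L^2(\Omega)$,
$$
\langle(A_0+\lambda)^{-1}f,f\rangle=\sup_{0\ne\tilde u\in L^2(\mathbb T^n)}\frac{\langle f,\tilde u\rangle^2}{\mathcal E_0(\tilde u)+\lambda\|\tilde u\|^2}.
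$$
The analogous formula holds for $B_i^{-1}$, with $\mathcal E_h$ and $L^2(\Omega)$. The upper bound follows from $\mathcal E_h(\chi\tilde u)\le\mathcal E_0(\tilde u)$.

For the lower bound, let $E$ be an extension operator from $\Omega$ to $\mathbb T^n$ that is bounded on both $L^2$ and $H^1$ [31, Chapter VI]. Given $u\in L^2(\Omega)$, take $v$ from (4.2) and set $\tilde u=Ev+\chi(u-v)$. Then $\tilde u=u$ on $\Omega$ and $\|\tilde u\|\le C\|u\|$. Also
$$
\mathcal E_0(\tilde u)^{1/2}\le\|\nabla Ev\|+h^{-1}\|u-v\|\le C\ell\,|u|_{\mathcal E_h}.
$$
Inserting $\tilde u$ in the supremum proves the claim. ∎

### Step 3. Computing the weights and resolvents from the mask

We describe the computation as a *program*. This is a list of scalar functions that starts with the components of $(u_0,\chi,x,t)$. Each further function is obtained from earlier ones by one of four instructions:

- an affine combination with coefficients at most $h^{-C}$ in modulus;
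- the ReLU;
- a clipped product $\mathcal C_1(f)\,g$;
- one of $G,\Pi_0,\dots,\Pi_{\ell-1}$, applied to a function computed without using $t$.

The *size* of a program is its length, and its *depth* is the length of its longest chain of dependencies. Applying $A$ takes a bounded number of instructions.

Let $\omega=1/(C_*+1)$. For $i=\ell-1,\dots,0$, in this order, define
$$
\widetilde R_i=4^i\sum_{k=0}^{\ell^4-1}\big(I-\omega\widetilde M_{i+1}B_i\big)^k\,\omega\widetilde M_{i+1},\qquad \widetilde\psi_i=\mathcal C_1(\widetilde R_i\chi).
$$
Here $\widetilde M_{i+1}$ is given by (4.3) with $\widetilde\psi_j$ in place of $\psi_j$. It involves only indices $j>i$, so the definition is not circular.

The weights are computed once and stored. Each application of $\widetilde R_i$ then has size $O(\ell^5)$, and computing all the weights has size $O(\ell^6)$.

**Lemma 9.** *The operator $\widetilde R_i$ is self-adjoint on $L^2(\Omega)$, and*
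$$
0\le\widetilde R_i\le I,\qquad \|\widetilde R_i-R^h_{4^i}\|\le h^{n+3}.
$$

*Proof.* We use downward induction. The hypothesis gives $\|\widetilde\psi_j-\psi_j\|\le h^{n+3}$ for $i<j<\ell$. Since $\|\Pi_j\|_{L^1\to L^2}\le Ch^{-n/2}$ and all weights are bounded by one, we have $\|\widetilde M_{i+1}-M_{i+1}\|\le Ch^3$.

Also $B_i\le2h^{-2}$ and $B_i\le B_{i+1}\le4B_i$. By Proposition 8, the self-adjoint operator $\Xi=B_i^{1/2}\widetilde M_{i+1}B_i^{1/2}$ therefore has spectrum in $[c\ell^{-2},1/\omega]$ for large $\ell$. Summing the geometric series gives
$$
\widetilde R_i=4^iB_i^{-1/2}\big(I-(I-\omega\Xi)^{\ell^4}\big)B_i^{-1/2}.
$$
Thus $0\le\widetilde R_i\le R^h_{4^i}$, and the difference has norm at most $e^{-c\ell^2}\le h^{n+3}$. ∎

### Step 4. Approximation of the diffusion semigroup

Let $s_1=\max(4,T\max_id_i)$. For $s\in[1,s_1]$, expand in Chebyshev polynomials:
$$
f_s(y):=e^{-s(1-y)/y}=\sum_{k\ge0}a_k(s)\,\mathsf T_k(2y-1),\qquad0\le y\le1,
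$$
where $f_s(0)=0$. The $a_k(s)$ are the cosine coefficients of $e^{-s\tan^2(\phi/2)}$. Around a point of $[0,2\pi]$ at distance $\rho$ from $\pi$, this function is holomorphic and bounded by $Ce^{-c/\rho^2}$ on a disk of radius $c\rho$. Cauchy's estimate bounds its $k$th derivative by $C^{k+1}(k!)^2$. Hence
$$
|a_k(s)|\le Ce^{-c\sqrt k}. \tag{4.8}
$$

For self-adjoint contractions $X_1,X_2$, we have
$$
\|\mathsf T_k(X_1)-\mathsf T_k(X_2)\|\le k^2\|X_1-X_2\|. \tag{4.9}
$$
To see this, subtract the two three-term recurrences and solve the result using the Chebyshev polynomials of the second kind, which satisfy $|\mathsf U_j|\le j+1$ on $[-1,1]$.

Given $4h^2\le\tau\le T\max_id_i$, let $j\ge0$ be least with $s=4^j\tau\ge1$. Then $j<\ell$, $s\le s_1$ and $e^{\tau\Delta_\Omega}=f_s(R^\Omega_{4^j})$. By Lemmas 7 and 9 and by (4.8)–(4.9),
$$
\Big\|e^{\tau\Delta_\Omega}-\sum_{k\le\ell^3}a_k(s)\,\mathsf T_k(2\widetilde R_j-I)\Big\|\le Ch+C\eta2^j\le C\eta\tau^{-1/2}.
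$$
For $\tau<4h^2$, the zero operator satisfies the same final bound. Take $\tau=d_it$ in the $i$th component and multiply by $e^{-\gamma_it}$. This defines $\widetilde P(t)$ with
$$
\|\widetilde P(t)\|\le C,\qquad\|\widetilde P(t)-P(t)\|\le C\eta\,t^{-1/2}. \tag{4.10}
$$

Each component of $\widetilde P(t)$ is a linear combination, with bounded coefficients, of the same $O(\ell^4)$ operators $\mathsf T_k(2\widetilde R_j-I)$. By the three-term recurrence, a program of size $O(\ell^9)$ applies all of them to a given function.

### Step 5. Picard iteration and approximation error

Choose $(\vartheta,\nu)=(h,1)$ under (F1), and $(\vartheta,\nu)=(1/\ell,\ell)$ under (F2). Let
$$
\tau_k=T(1+\vartheta)^{k-\bar k}\quad(0\le k\le\bar k),\qquad I_k=(\tau_{k-1},\tau_k],
$$
where $\bar k$ is least with $\tau_0\le Th^2$. Then $\bar k\le C\ell/\vartheta$.

Let $\mathcal I g$ be the polynomial interpolant of $g$ at the $\nu$ Gauss–Legendre nodes of each $I_k$, and set $\mathcal Ig=0$ on $(0,\tau_0]$. Exactness of Gauss quadrature gives
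$$
\|\mathcal Ig\|_{L^2(I_k;L^2)}\le|I_k|^{1/2}\sup_{t\in I_k}\|g(t)\|. \tag{4.11}
$$

**Lemma 10.** *Let $u=\Gamma_\Omega^+(u_0)$ with $u_0\in\mathcal X_\Omega$. For $g=u$ and for $g=\chi F(\cdot,\cdot,u)$, we have $\|g-\mathcal Ig\|_Y\le Ch$.*

*Proof.* The interval $(0,\tau_0]$ contributes $O(h)$, because $g$ is bounded.

Consider (F1). By the spectral theorem, $\|tP'(t)\|\le1$, and the time derivative of the Duhamel term is bounded in $Y$. Hence $\int_0^Tt^2\|u'\|^2dt\le C$. Since $F$ is Lipschitz and $|I_k|\le ht$ on $I_k$,
$$
\|g-\mathcal Ig\|^2_{L^2(I_k;L^2)}\le Ch^2\int_{I_k}t^2\big(1+\|u'\|^2\big)\,dt .
$$
Summing over $k$ gives the claim.

Consider (F2). The heat kernel has a Gaussian upper bound for times at most one. In case (D) this follows from domination by the free kernel, and in case (N) from the extension property. Such a bound implies
$$
\|P(z)\|_{L^\infty\to L^\infty}\le C\qquad(|\arg z|<\pi/4,\ |z|<1),
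$$
with $C$ depending on $\Omega$ only through the Gaussian constants. See [8, Chapter 3] and [27, Chapters 6–7] for these facts.

Consequently, Picard iteration for
$$
u(t_0+z)=P(z)u(t_0)+z\int_0^1P((1-s)z)\,F_0(u(t_0+sz))\,ds
$$
converges uniformly in $L^\infty$ for $|\arg z|<\pi/4$ and $|z|<c$. The limit is holomorphic with values in $L^2$. By uniqueness, it agrees with $u$ at real times up to $T$.

It follows that $g$ has a bounded holomorphic extension to each disk $|z-t|<ct$, $0<t\le T$. On $I_k$, its Taylor polynomial of degree $\ell-1$ at $\tau_k$ has error at most $C(C/\ell)^\ell\le Ch$. The claim follows from (4.11). ∎

We next choose a program $\widetilde F$ for the reaction. Under (F2), $\widetilde F=F$ already has bounded size. Under (F1), freeze $t$ at a node and put $y=(x,\mathcal C_Uz)$. For each component $f$ of $F(\cdot,t,\cdot)$, use
$$
\max_a\big(f(a)-L_F|y-a|_1\big),
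$$
where $a$ runs over a grid of spacing comparable to $h$ in $[0,1]^n\times[-U,U]^m$. This has error $O(h)$, size $O(h^{-(n+m)})$ and depth $O(\ell)$.

Starting from $v^0=0$, define
$$
v^{i+1}(t)=\widetilde P(t)u_0+\int_0^t\widetilde P(t-s)\,\mathcal I\big[\chi\widetilde F(\cdot,\cdot,v^i)\big](s)\,ds .
$$
Only the nodal values of $v^i$ enter the right side. The time integral merely produces bounded scalar coefficients for the operators of Step 4, and these coefficients do not depend on $\Omega$. So one iteration consists of evaluating $\widetilde F$ at all nodes in parallel, applying those operators, and forming linear combinations.

Let $E_k^i=\sup_{t\in I_k}\|v^i(t)-u(t)\|$. Subtract the mild equation and use (4.10), (4.11) and Lemma 10. This gives
$$
E_k^{i+1}\le C\eta\,\tau_k^{-1/2}+C_1\sum_{k'\le k}|I_{k'}|E_{k'}^i. \tag{4.12}
$$
Put $\|E\|_*=\sum_ke^{-4C_1\tau_k}|I_k|E_k$. For large $\ell$ we have $|I_k|\le1/(4C_1)$, and then
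$$
\sum_{k\ge k'}e^{-4C_1\tau_k}|I_k|\le\frac{e^{-4C_1\tau_{k'}}}{2C_1}.
$$
Hence $\|E^{i+1}\|_*\le C\eta+\frac12\|E^i\|_*$, and so $\|E^\ell\|_*\le C\eta$. Let $v=v^{\ell+1}$. One more use of (4.12) gives $E_k^{\ell+1}\le C\eta\tau_k^{-1/2}$.

In particular, $\|v(T)-u(T)\|\le C\eta$, which is the estimate for the one-step map. For the trajectory, (4.11) and Lemma 10 give
$$
\|\mathcal Iv-u\|_Y\le C\eta\Big(\sum_k\frac{|I_k|}{\tau_k}\Big)^{1/2}+Ch\le C\ell^{1/2}\eta .
$$

It remains to evaluate the interpolant at the query time. Let $\zeta_k(t)$ be a trapezoidal function that vanishes outside $I_k$ and equals one except on a fraction $h^2$ of $I_k$. With $\zeta=\sum_k\zeta_k$,
$$
\|\zeta\,\mathcal Iv-u\|_Y\le\|\mathcal Iv-u\|_Y+\|(1-\zeta)u\|_Y\le C\ell^{1/2}\eta. \tag{4.13}
$$
Each polynomial piece is evaluated by Horner's rule in the variable that maps $I_k$ onto $[-1,1]$. The Lagrange polynomials are bounded in $L^2(-1,1)$, so their monomial coefficients are at most $C^\nu\le h^{-C}$.

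Thus $\zeta\,\mathcal Iv$ is the output of a program. There are $\ell+1$ iterations and $\nu\bar k$ nodes, so its depth $\mathsf d$ and size $\mathsf s$ satisfy
$$
\mathsf d\le C\ell^{10},\qquad
\mathsf s\le\begin{cases}Ch^{-(n+m+1)}\ell^{13}&\text{under (F1)},\\ C\ell^{13}&\text{under (F2)}.\end{cases} \tag{4.14}
$$

### Final step. Representation as an FNO

**Lemma 11.** *Consider a program of depth $\mathsf d$ and size $\mathsf s\le h^{-C}$, and put $\Lambda=\mathsf d^2\ell$. There is an FNO that reproduces its output to uniform accuracy $h$, for all masks, all $\|u_0\|_\infty\le U_0$ and all $t\in[0,T]$, with*
$$
L\le C\mathsf d\Lambda,\qquad H\le C\mathsf s\mathsf d\Lambda^2,\qquad N\le Ch^{-n}\Lambda^{n/2}.
$$

*Proof.* We have $\|\Pi_j\|_{L^\infty\to L^\infty}\le Ch^{-n}$, and one factor of each product is clipped. Hence all functions in the program are bounded by $\bar M=h^{-C\mathsf d}$. On functions bounded by $\bar M+1$, each instruction is $C\bar M$-Lipschitz in the supremum norm.

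By induction on the depth, it therefore suffices to execute each instruction with error $\delta=h(C'\bar M)^{-\mathsf d}$, for a large constant $C'$. Note that $\log(\bar M/\delta)\le C\Lambda$.

Affine maps, ReLUs and the projections $\Pi_j$ are realized exactly. By [33, Proposition 3], multiplication on $[-1,1]^2$ is approximated to accuracy $\delta'$ by a ReLU network of size and depth $O(\log(1/\delta'))$. After rescaling, each product therefore costs $O(\Lambda)$.

Truncating $G$ to $|\xi|\le\rho$ changes it, as an operator on $L^\infty$, by at most
$$
\sum_{|\xi|>\rho}e^{-4\pi^2h^2|\xi|^2}\le Ch^{-n}e^{-2\pi^2h^2\rho^2}.
$$
So $\rho=Ch^{-1}\Lambda^{1/2}$ is enough.

Schedule the instructions that do not use $t$ first. Execute instructions of equal depth in parallel, and carry earlier values forward using $z=\sigma(z)-\sigma(-z)$. The resulting network has depth $O(\mathsf d\Lambda)$ and width $O(\mathsf s\Lambda)$. ∎

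Apply Lemma 11 with (4.14), and clip the output to $[-U_1,U_1]^m$. Clipping does not increase the error. Together with (4.13), this proves Theorem 4. ∎

## 5. Proof of Theorem 6

Let $\kappa=HN$. The nonlocal layers compute at most $\kappa$ real numbers. Listed in order, they have the form
$$
c_k=\int g_k\big(y,u_0(y),c_1,\dots,c_{k-1}\big)\,dy .
$$
The output at $(x,t)$ is a function of $x$, $t$, $u_0(x)$ and these numbers. We use only this property. The architecture of [12] has it with $\kappa=mN$, because it reads $u_0$ only through its first $N$ eigenfunction coefficients.

**Step 1. Inputs with the same nonlocal data.** Consider inputs $u_0=U_0\,s\,e_1$, where $s:\Omega\to\{-1,1\}$ and $e_1$ is the first coordinate vector of $\mathbb R^m$. We write $\Gamma(s)$ and $\Gamma_\Omega^+(s)$ for the corresponding outputs. Every function of $s(y)\in\{-1,1\}$ is affine, so
$$
c_k=\alpha_k(c_1,\dots,c_{k-1})+\int_\Omega\beta_k(y;c_1,\dots,c_{k-1})\,s(y)\,dy .
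$$
Define recursively $c_k^*=\alpha_k(c_1^*,\dots,c_{k-1}^*)$, and put $\beta_k^*=\beta_k(\cdot\,;c_1^*,\dots,c_{k-1}^*)\in L^1(\Omega)$. Call $s$ *balanced* if $\int\beta_k^*s=0$ for all $k$.

By induction, every balanced $s$ produces the numbers $c_k^*$. Its output is therefore $a(x,t)+b(x,t)s(x)$, with $a$ and $b$ independent of $s$. Since $-s$ is also balanced, $\|\Gamma(s)-\Gamma(-s)\|_Y=2\|b\|_Y$ is the same for all balanced $s$. Thus the quantity
$$
\mathcal D(s)=\|\Gamma_\Omega^+(s)-\Gamma_\Omega^+(-s)\|_Y
$$
varies by at most $4\epsilon$ over balanced $s$. On the other hand, the mild equation and Gronwall's inequality give
$$
c\,\|P(\cdot)se_1\|_Y\le\mathcal D(s)\le C\,\|P(\cdot)se_1\|_Y. \tag{5.1}
$$

We will use the following form of Lyapunov's convexity theorem. Given a measurable $\bar s:\Omega\to[-1,1]$ and finitely many integrable functions, there is $s:\Omega\to\{-1,1\}$ that has the same integrals against them as $\bar s$, and equals $\bar s$ wherever $|\bar s|=1$.

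**Step 2. Balanced inputs that decay quickly.** Take $\bar s=0$. Use the functions $\beta_k^*$ together with the first $j$ elements of an orthonormal basis of $L^2(\Omega)$. This gives balanced functions $s_j$ that converge weakly to zero. Since $P(t)$ is compact for $t>0$, (5.1) and dominated convergence give $\mathcal D(s_j)\to0$. Hence $\mathcal D(s)\le4\epsilon$ for every balanced $s$.

**Step 3. A balanced input that decays slowly.** Choose $2\kappa$ disjoint cubes in $\Omega$ of side $\rho\asymp\kappa^{-1/n}$. Consider functions $\bar s$ that are constant on each cube, vanish elsewhere, and satisfy $|\bar s|\le1$ and $\int\beta^*_k\bar s=0$ for all $k$. They form a nonempty polytope in $\mathbb R^{2\kappa}$, cut from the cube $[-1,1]^{2\kappa}$ by at most $\kappa$ equations. A vertex has at least $\kappa$ coordinates equal to $\pm1$. Lyapunov's theorem then gives a balanced $s$ that is constant on each of $\kappa$ cubes.

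Place a rescaled copy of a fixed nonnegative smooth bump in each of these cubes, with the sign of $s$, and let $\varphi$ be the sum. Then
$$
\langle s,\varphi\rangle\ge c,\qquad\|\varphi\|\le C,\qquad\|(d_1\Delta-\gamma_1)\varphi\|\le C\rho^{-2}.
$$
It follows that $\langle P(t)se_1,\varphi e_1\rangle\ge c-Ct\rho^{-2}$. Therefore $\|P(t)se_1\|\ge c'$ for $t\le c'\rho^2$. By (5.1) and Step 2,
$$
4\epsilon\ge\mathcal D(s)\ge c\,\kappa^{-1/n}. \qquad ∎
$$

## 6. Examples

**The Gray–Scott system.** The kinetics $(-u_1u_2^2+a(1-u_1),\ u_1u_2^2-(a+b)u_2)$ are polynomial. After rescaling space, Corollary 5 applies with Neumann conditions on both the square and the disk, the two geometries tested in [12]. One FNO with polylogarithmically many neurons and rank $\epsilon^{-n}\log^p\epsilon^{-1}$ serves both. It also approximates the one-step map used in autoregressive prediction.

**Binary images.** Let $\Omega$ be the interior of any union of closed cubes from a grid of side $1/M$. Its complement is $(1/(2\sqrt n),1/M)$-thick. There are exponentially many such domains in $M^n$, including mazes, porous media and non-Lipschitz checkerboards. For Dirichlet conditions and a polynomial reaction, one FNO with $O(\log^p(M/\epsilon))$ neurons approximates the continuum solution on all of them.

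**Fractal and eroded domains.** The Koch snowflake has a thick complement. So does the erosion $\Omega_r$ of any open set, with $(\theta,r_0)=(1/2,r)$, because its complement is a union of closed balls of radius $r$. The second part of Corollary 5 covers both.

## 7. Conclusion

Up to logarithms, the approximation bounds (1.1) do not require Laplacian eigenfunctions. An FNO attains them from the mask alone, with weights that do not depend on the domain. For Dirichlet conditions, the geometry is stored in $O(\log h^{-1})$ landscape functions that the network computes itself. For polynomial reactions on Lipschitz domains, no other basis improves $HN$ by more than logarithms in the trajectory norm.

These results concern asymptotic expressivity in the continuum. Our constants and logarithmic exponents are large, and we do not analyze training or aliasing on a grid. An adapted basis may therefore still perform better at a fixed small depth, as in the disk experiment of [12]. Neumann conditions on non-Lipschitz domains and the optimal rank for the one-step map remain open.
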